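\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[a4paper, total={6in, 8in}]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\W}{\mathcal{W}_1}
\newcommand{\PP}{\mathbb{P}_{\Phi,t}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\begin{center}
\huge A short proof of the entropic variable projection theorem
\end{center}

\begin{center}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
In this note, we give a short proof of the theorem on which entropic variable projection rests: among the distributions with a prescribed moment, the closest to a test set in Kullback-Leibler information is an exponential reweighting of that set. The proof uses two scalar inequalities and the vanishing of a gradient at a minimum. The existence of the weights, usually obtained from the geometry of a convex hull, follows from a one-line estimate. A variant of the estimate handles general reference distributions and bounds the parameter of the reweighting. This bound in turn gives the Wasserstein rate of convergence of Bachoc, Gamboa, Halford, Loubes and Risser, without Hessian matrices or limit theorems.
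\\
{\bf 2020 Math Subject Classification:} 94A17, 62B10.
\end{abstract}

\section{Introduction}

\subsection{The need for a direct proof}

One can study a trained predictor by changing a moment of its test set, for instance the average age of the individuals, and observing how the predictions respond. \citet{BGHLR} choose the change that costs the least Kullback-Leibler information. Their main result, Theorem 2.1, states that this change is a reweighting of the observations, computed by minimizing a strictly convex function $H$ of finitely many variables. Their Proposition 2.2 gives its rate of convergence for large samples.

The theorem is a statement about finite sums. It is nevertheless deduced there from a general result, their Theorem A.1, which is quoted without proof from \citet{Cs75,Cs84}. The rate then requires a separate and longer argument from M-estimation. Our goal is to prove all three statements directly, under their original assumptions.

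\subsection{Existing work on entropic projections} \label{ssec:existing}

On a finite set the theorem is classical, and is a form of the theorem of \citet{Birch}. Its optimality part has a very short proof: an exponential reweighting that meets the constraint is optimal by Gibbs' inequality \citep[Theorem 12.1.1]{CT}. The work lies in showing that such a reweighting exists.

A first family of proofs minimizes the information itself. One then has to exclude minimizers with a vanishing weight and to introduce Lagrange multipliers, see \citet[Theorem 1.10]{PS}. For general distributions, \citet{Cs75} finds the minimizer through a parallelogram identity. A Lagrangian derivation of the quoted Theorem A.1 appears in \citet[Theorem J.1]{Amoukou}.

A second family minimizes $H$ \citep{Brown}. The simplest self-contained account that we know is that of \citet{Dym}, who draws optimality and strict convexity from a single identity. Existence is treated there by a separate geometric argument: one places a ball around the target moment, inside the convex hull of the data, and selects a suitable data point in each direction. To obtain the theorem of \citet{BGHLR} in this way, one must also prove that their assumptions put the target in the interior of the hull. A related argument \citep[proof of Lemma 5.2.8]{Dvir} first removes the degenerate directions and then bounds a sum of exponentials by its leading term.

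The closest precedent for our existence step comes from chemical reaction theory \citep{HJ,Feinberg}. There one minimizes a function of the form $\sum_i(e^{s_i}-a_is_i)$, with $a_i>0$, over a linear subspace. In the present problem, that formulation treats the total mass as one more constraint, whose parameter must then be eliminated to recover $H$. For general distributions, producing a centered measure by minimizing a Laplace transform is also the method of \citet{Rogers} in mathematical finance.

Regarding convergence, \citet{TT} study the entropic correction of quadrature rules. They bound $e^H$ from below by means of a truncated one-sided second moment, and we use this device without the truncation. The stability of a reweighting that is fixed in advance is studied by \citet{Sprungk}, and its empirical Wasserstein rates by \citet{Mandal}. \citet{KR} obtain rates for a penalized problem, where the penalty makes the dual function strongly convex.

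\subsection{Our proposed proof}

We use the assumption of the theorem exactly as it is stated. It provides positive weights $a_i$ with sum one, and once the data are centered at the target, the exponents $s_i$ that occur in $H$ satisfy $\sum_i a_is_i=0$. As $e^x\ge x+|x|$, we get
\[
\sum_i e^{s_i}\ \ge\ \sum_i a_i|s_i| .
\]
Hence the left-hand side has a minimum, and at this minimum the constraint holds. We need no interior point, separating hyperplane, boundary analysis or extra parameter, and this step does not even use convexity or non-degeneracy.

For the rate, we first reweight the sample with the \emph{population} parameter. The resulting distribution almost meets the constraint, and a quantitative form of the existence step shows that the remaining correction is small.

The note is organized as follows. Section \ref{sec:results} states the results, and Remark \ref{rem:novelty} separates what is borrowed from what is contributed. Section \ref{sec:conclusion} concludes. All proofs are in the appendix, where the proof of the main theorem comes first and can be read alone.

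\section{Optimal reweighting of a test set} \label{sec:results}

Let $Q$ be a probability measure on a measurable space $E$, let $\Phi:E\to\R^k$ be measurable and let $t\in\R^k$. We write $\PP$ for the set of probability measures $P$ on $E$ under which $\Phi$ is integrable with $\E_P\Phi=t$. The information $\KL(P,Q)$ is $\E_P\log(\mathrm{d}P/\mathrm{d}Q)$ when $P\ll Q$ and this logarithm is $P$-integrable, and is $+\infty$ in all other cases. For $\xi\in\R^k$, put
\[
Z(\xi)=\E_Q\, e^{\ip{\xi}{\Phi}},
\qquad
H(\xi)=\log Z(\xi)-\ip{\xi}{t}.
\]
When $Z(\xi)<\infty$, the \emph{tilt} of $Q$ by $\xi$ is the probability measure
\[
Q[\xi]=\lambda_\xi\, Q,
\qquad
\lambda_\xi=\exp\big(\ip{\xi}{\Phi}-\log Z(\xi)\big).
\]
The Euclidean norm is denoted by $|\cdot|$, and $x_+=\max(x,0)$.

\subsection{Projection of a test set under moment constraints}

A test set consists of points $v_i=(X_i,\hat Y_i,Y_i)\in\R^{p+2}$, $i=1,\dots,n$, each made of $p\ge1$ inputs, a prediction and a true output. Repetitions are allowed. Its distribution is $Q_n=\frac1n\sum_{i=1}^n\delta_{v_i}$. The following is Theorem 2.1 of \citet{BGHLR}.

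\begin{theorem} \label{thm:main}
Take $E=\R^{p+2}$ and $Q=Q_n$. Suppose that $t=\sum_{i=1}^n a_i\Phi(v_i)$ for some $a_1,\dots,a_n>0$ with sum one, and that the covariance matrix of $\Phi$ under $Q_n$ is invertible. Then $H$ is strictly convex and has a unique minimizer $\xi(t)$. Moreover, $\KL(\cdot,Q_n)$ has a unique minimizer over $\PP$, namely
\[
Q_t=Q_n[\xi(t)]=\frac1n\sum_{i=1}^n
\exp\Big(\ip{\xi(t)}{\Phi(v_i)}-\log Z(\xi(t))\Big)\,\delta_{v_i}.
\]
\end{theorem}

The proof uses the covariance matrix only for the strict convexity of $H$ and the uniqueness of $\xi(t)$. Without that assumption, $H$ still has minimizers and each of them yields the unique projection $Q_t$.

\subsection{General reference distributions}

Suppose that the convex set $\Xi=\{\xi:Z(\xi)<\infty\}$ is open. It contains $0$, so $\Phi$ has moments of all orders under $Q$ and we may define
\[
\kappa(Q)=\min_{|v|=1}\ \E_Q\big(\ip{v}{\Phi-t}_+^2\big).
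\]
This number measures how far the values of $\Phi$ reach beyond $t$ in the least favorable direction. The next result contains Theorem A.1 of \citet{BGHLR}, whose assumptions are the openness of $\Xi$ and condition (a).

\begin{theorem} \label{thm:general}
If $\Xi$ is open, the following conditions are equivalent.
\begin{enumerate}
\item[(a)] There is no $v\ne0$ for which $\ip{v}{\Phi}$ is $Q$-almost surely constant, and some element of $\PP$ has the same null sets as $Q$.
\item[(b)] $\kappa(Q)>0$.
\end{enumerate}
When they hold, $H$ is strictly convex on $\Xi$ and has a unique minimizer $\xi(t)$, the measure $Q_t=Q[\xi(t)]$ is the unique minimizer of $\KL(\cdot,Q)$ over $\PP$, and
\begin{equation} \label{eq:bound}
|\xi(t)|\le\frac{2\,|\E_Q\Phi-t|}{\kappa(Q)} .
\end{equation}
\end{theorem}

For $Q=Q_n$, condition (a) is a restatement of the two assumptions of Theorem \ref{thm:main}.

\subsection{Rate of convergence for large samples}

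For probability measures $P,P'$ on a compact set $S\subset\R^{p+2}$, the Wasserstein distance $\W(P,P')$ is the infimum of $\E|U-U'|$ over all couplings $U\sim P$, $U'\sim P'$. We use it through the Kantorovich-Rubinstein formula \citep[Chapter 5]{Villani},
\begin{equation} \label{eq:KR}
\W(P,P')=\sup\big\{\E_Pf-\E_{P'}f\ :\ f:S\to\R \text{ is $1$-Lipschitz}\big\}.
\end{equation}

\begin{proposition} \label{prop:rate}
Let $Q^\star$ be a probability measure on $\R^{p+2}$ with bounded support $S$. Suppose that $\Phi$ is Lipschitz on $S$ and that $Q^\star$ satisfies (a). Then $\KL(\cdot,Q^\star)$ has a unique minimizer $Q^\star_t$ over $\PP$, and the following hold.
\begin{enumerate}
\item[(i)] There are constants $\delta_0,C>0$ such that every probability measure $Q$ on $S$ with $\W(Q,Q^\star)\le\delta_0$ satisfies (a), and its projection $Q_t$ satisfies
\[
\W(Q_t,Q^\star_t)\le C\,\W(Q,Q^\star).
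\]
\item[(ii)] If $v_1,\dots,v_n$ are independent with distribution $Q^\star$, the assumptions of Theorem \ref{thm:main} hold with probability tending to one, and the projection $Q_t$ of $Q_n$ satisfies
\[
\W(Q_t,Q^\star_t)=O_p\big(n^{-1/(p+2)}\big).
\]
\end{enumerate}
\end{proposition}

In (ii), one may set $Q_t=Q_n$ on the event where the assumptions fail. The rate is that of Proposition 2.2 of \citet{BGHLR}. Part (i) is deterministic, so it also applies to dependent samples.

\subsection{Applications: prescribing means, variances and covariances}

Theorem 2.3 and Corollaries 2.1 to 2.3 of \citet{BGHLR} are the cases of Theorem \ref{thm:main} where $\Phi$ is respectively
\[
X^{j},\qquad (X^{j_1},\dots,X^{j_c}),\qquad \big(X^{j},(X^{j})^2\big),\qquad \big(X^{j_1},X^{j_2},X^{j_1}X^{j_2}\big).
\]
Only the first has a differently worded assumption, $\min_iX_i^j<t<\max_iX_i^j$. It implies that the variance is positive. It also provides positive weights: give each point a small common weight and share the remaining mass between the two extreme points.

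\begin{remark} \label{rem:novelty}
The conclusions of Theorem \ref{thm:main}, and the qualitative part of Theorem \ref{thm:general}, are classical. So is the plan of minimizing $H$ and then applying Gibbs' inequality. Steps 2 and 3 of our first proof are the usual ones, arranged as in \citet{Dym}. Our simplification of that proof is confined to Step 1, where \eqref{eq:key} replaces the geometric argument. It can be seen as a centered form of the argument of \citet{HJ} and \citet{Feinberg}. The idea of the lower bound \eqref{eq:quadratic} is due to \citet{TT}, and the dyadic estimate at the end of the appendix goes back to \citet{Dudley}, see also \citet{FG}. We have not seen elsewhere the derivation of Proposition \ref{prop:rate} by applying \eqref{eq:bound} to an already tilted sample.
\end{remark}

\section{Conclusion} \label{sec:conclusion}

The projection theorem for a test set follows from $e^x\ge x+|x|$, which gives existence, and $\log x\le x-1$, which gives optimality, uniqueness and strict convexity. Replacing the first inequality by $e^x\ge1+x+x_+^2/2$ makes existence quantitative. The rate of convergence is then a consequence of the projection theorem itself. The uniform convergence of Hessian matrices, the random Taylor expansion and the central limit theorem of the original argument are no longer needed, and one learns in addition that the empirical projection is well defined with probability tending to one.

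\appendix

\section{Proofs}

Throughout we write $u=\Phi-t$. The constraint defining $\PP$ is then $\E_Pu=0$, and
\[
e^{H(\xi)}=\E_Q\,e^{\ip{\xi}{u}},
\qquad
\log\lambda_\xi=\ip{\xi}{u}-H(\xi).
\]

\begin{proof}[\bf Proof of Theorem \ref{thm:main}]
\emph{Step 1: some tilt meets the constraint.}
As $\xi$ ranges over $\R^k$, the vector $s=(\ip{\xi}{u(v_i)})_{i\le n}$ ranges over a linear subspace $V$ of $\R^n$, on which $\sum_ia_is_i=0$. Since $0<a_i\le1$ and $e^x\ge x+|x|$ for all real $x$,
\begin{equation} \label{eq:key}
n\,e^{H(\xi)}=\sum_{i=1}^n e^{s_i}\ \ge\ \sum_{i=1}^n a_i\big(s_i+|s_i|\big)=\sum_{i=1}^n a_i|s_i| .
\end{equation}
The continuous function $\sum_ie^{s_i}$ thus tends to infinity as $|s|\to\infty$ in $V$, so it has a minimum on $V$. Hence $H$ has a minimizer $\xi(t)$. There $0=\nabla H(\xi(t))=\E_Q(u\lambda_{\xi(t)})$, which says that $Q[\xi(t)]\in\PP$.

\emph{Step 2: such a tilt is the unique projection.}
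For $w\ge0$ and $\lambda>0$ we have $w\log w\ge w\log\lambda+w-\lambda$, with equality exactly when $w=\lambda$. Indeed, this is clear for $w=0$, and otherwise it is $\log x\le x-1$ at $x=\lambda/w$. Take $w=\mathrm{d}P/\mathrm{d}Q$ and $\lambda=\lambda_\xi$, and integrate with respect to $Q$. For every probability measure $P$ that integrates $u$, we obtain
\begin{equation} \label{eq:gibbs}
\KL(P,Q)\ \ge\ \ip{\xi}{\E_Pu}-H(\xi),
\qquad\text{with equality if and only if } P=Q[\xi],
\end{equation}
the case $\KL(P,Q)=\infty$ being trivial. On $\PP$ the right-hand side is the constant $-H(\xi)$. So a tilt that belongs to $\PP$ is the unique minimizer of $\KL(\cdot,Q)$ over $\PP$.

\emph{Step 3: $H$ is strictly convex.}
If $Q[\xi]=Q[\eta]$, then $\ip{\xi-\eta}{\Phi}$ is $Q$-almost surely constant, so $\xi=\eta$ by the covariance assumption. Therefore \eqref{eq:gibbs} with $P=Q[\eta]$ shows that the affine function $\xi\mapsto\ip{\xi}{\E_Pu}-\KL(P,Q)$ lies below $H$ and touches it exactly at $\eta$. As $\eta$ is arbitrary, $H$ is strictly convex, and its minimizer is unique.
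\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:general}]
Assume (a), and let $P\in\PP$ have the same null sets as $Q$. If $\kappa(Q)=0$, then $\ip{v}{u}\le0$ almost surely for some unit vector $v$. Since $\E_P\ip{v}{u}=0$, this forces $\ip{v}{u}=0$ almost surely, contrary to (a). Hence (b) holds.

Now assume (b). Integrating $e^x\ge1+x+x_+^2/2$ at $x=\ip{\xi}{u}$ gives
\begin{equation} \label{eq:quadratic}
e^{H(\xi)}\ \ge\ 1-|\xi|\,|\E_Qu|+\tfrac12\,\kappa(Q)\,|\xi|^2 .
\end{equation}
Thus $H>0=H(0)$ outside the closed ball of center $0$ and radius $2|\E_Qu|/\kappa(Q)$. By Fatou's lemma $H$ is lower semicontinuous, so it has a global minimizer $\xi(t)$ in this ball. This point lies in $\Xi$ and satisfies \eqref{eq:bound}.

For $\eta\in\Xi$ and small $\varepsilon>0$, the function $e^{\ip{\eta}{u}+\varepsilon|u|}$ is $Q$-integrable, because it is at most $\sum_{\sigma\in\{-1,1\}^k}e^{\ip{\eta+\varepsilon\sigma}{u}}$ and $\Xi$ is open. Hence $Q[\eta]$ integrates $u$, and we may differentiate under the expectation to get $\nabla H(\eta)=\E_Q(u\lambda_\eta)$. In particular $Q[\xi(t)]\in\PP$, and this measure has the same null sets as $Q$.

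If $\ip{v}{u}$ were almost surely constant for a unit vector $v$, then $\ip{v}{u}_+$ or $\ip{-v}{u}_+$ would vanish almost surely, contrary to (b). So (a) holds. Steps 2 and 3 above now apply to $\xi,\eta\in\Xi$, with (a) in place of the covariance assumption, and give the remaining claims.
\end{proof}

\begin{proof}[\bf Proof of Proposition \ref{prop:rate}]
The function $\Phi$ is bounded on the compact set $S$, so $\Xi=\R^k$ for every probability measure on $S$. Theorem \ref{thm:general} gives the unique projection $Q^\star_t=Q^\star[\xi^\star]=\rho\,Q^\star$, where $\rho$ is a positive multiple of $e^{\ip{\xi^\star}{u}}$ and is therefore positive and Lipschitz on $S$. Let $D$ be the diameter of $S$ and $L$ the Lipschitz constant of $\Phi$ on $S$. Both are positive by (a). Since $u$ has mean zero under $Q_t^\star$, we have $|u|\le LD$ on $S$. Put
\[
\kappa^\star=\kappa(Q^\star_t)\ge\kappa(Q^\star)\min_S\rho>0,
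\qquad
A=\frac{\max_S\rho+D\,\mathrm{Lip}(\rho)}{\min_S\rho},
\qquad
\delta_0=\frac{\kappa^\star}{4AL^2D}.
\]

\emph{Part (i).} Let $\delta=\W(Q,Q^\star)\le\delta_0$ and let $R=Q[\xi^\star]=\rho\,Q/\E_Q\rho$. Take a $1$-Lipschitz function $f$ on $S$, shifted so that $\E_{Q_t^\star}f=\E_{Q^\star}(f\rho)=0$. Then $|f|\le D$, so $\mathrm{Lip}(f\rho)\le\max_S\rho+D\,\mathrm{Lip}(\rho)$ and
\[
\E_Rf=\frac{\E_Q(f\rho)-\E_{Q^\star}(f\rho)}{\E_Q\rho}\le A\delta .
\]
By \eqref{eq:KR}, $\W(R,Q^\star_t)\le A\delta$. For a unit vector $v$, the functions $\ip{v}{u}$ and $\ip{v}{u}_+^2$ have Lipschitz constants at most $L$ and $2L^2D$ on $S$. Consequently
\[
|\E_Ru|\le LA\delta,
\qquad
\kappa(R)\ge\kappa^\star-2L^2DA\delta\ge\kappa^\star/2 .
\]
Theorem \ref{thm:general} therefore applies to $R$, and the minimizer $h$ of $\xi\mapsto\E_R\,e^{\ip{\xi}{u}}$ satisfies
\[
R[h]\in\PP,\qquad |h|\le4LA\delta/\kappa^\star .
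\]
Condition (a) depends only on null sets, so it passes from $R$ to $Q$. Since $R[h]=Q[\xi^\star+h]$ is a tilt of $Q$ that belongs to $\PP$, it equals $Q_t$ by Step 2.

By minimality $\E_R\,e^{\ip{h}{u}}\le1$, so the density $g=\mathrm{d}Q_t/\mathrm{d}R$ satisfies $g\ge e^{\ip{h}{u}}\ge1-LD|h|$. For a $1$-Lipschitz function $f$, shifted now so that $0\le f\le D$, we get
\[
\E_Rf-\E_{Q_t}f=\E_R\big(f(1-g)\big)\le LD^2|h| .
\]
Hence $\W(R,Q_t)\le LD^2|h|$, and the triangle inequality proves (i) with $C=A(1+4L^2D^2/\kappa^\star)$.

\emph{Part (ii).} Let $d=p+2\ge3$. By (i) and Markov's inequality, it suffices to have the standard estimate $\E\,\W(Q_n,Q^\star)=O(n^{-1/d})$, whose proof we recall. After a translation and a scaling, $S\subset[0,1)^d$. Let $\mathcal{D}_j$ be the partition of this cube into $2^{jd}$ dyadic cubes. Choose a point of $S$ in each cube that meets $S$, and let $\pi_j(x)$ be the point chosen in the cube of $\mathcal{D}_j$ containing $x\in S$. For a $1$-Lipschitz function $f$ on $S$ and an integer $J\ge0$, write
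\[
f=f\circ\pi_0+\sum_{j=1}^J\big(f\circ\pi_j-f\circ\pi_{j-1}\big)+\big(f-f\circ\pi_J\big).
\]
The first term is constant. The $j$-th term of the sum is constant on each cube of $\mathcal{D}_j$, with absolute value at most $\sqrt d\,2^{1-j}$. The last term has absolute value at most $\sqrt d\,2^{-J}$. So, by \eqref{eq:KR},
\[
\W(Q_n,Q^\star)\le2\sqrt d\,\Big(2^{-J}+\sum_{j=1}^J2^{-j}\sum_{B\in\mathcal{D}_j}|Q_n(B)-Q^\star(B)|\Big).
\]
The variance of $Q_n(B)$ is at most $Q^\star(B)/n$. By the Cauchy-Schwarz inequality, the inner sum thus has expectation at most $2^{jd/2}n^{-1/2}$. As $d>2$, we obtain
\[
\E\,\W(Q_n,Q^\star)=O\big(2^{-J}+2^{J(d/2-1)}n^{-1/2}\big),
\]
and the choice $2^J\le n^{1/d}<2^{J+1}$ completes the proof.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Amoukou et~al.(2026)]{Amoukou}
Amoukou, S.~I., Albini, E., Bewley, T., Mishra, S., \& Veloso, M. 2026.
Entropic projection alignment: estimating, explaining, and improving model performance under distribution shift.
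arXiv:2605.31250.

\bibitem[Bachoc et~al.(2018)]{BGHLR}
Bachoc, F., Gamboa, F., Halford, M., Loubes, J.-M., \& Risser, L. 2018.
Explaining machine learning models using entropic variable projection.
arXiv:1810.07924 (numbering of the revised version).

\bibitem[Birch(1963)]{Birch}
Birch, M.~W. 1963.
Maximum likelihood in three-way contingency tables.
{\em Journal of the Royal Statistical Society, Series B}, {\bf 25}, 220--233.

\bibitem[Brown(1986)]{Brown}
Brown, L.~D. 1986.
{\em Fundamentals of Statistical Exponential Families}.
Institute of Mathematical Statistics.

\bibitem[Cover \& Thomas(2006)]{CT}
Cover, T.~M., \& Thomas, J.~A. 2006.
{\em Elements of Information Theory}. Second edition. Wiley.

\bibitem[Csisz\'ar(1975)]{Cs75}
Csisz\'ar, I. 1975.
$I$-divergence geometry of probability distributions and minimization problems.
{\em The Annals of Probability}, {\bf 3}, 146--158.

\bibitem[Csisz\'ar(1984)]{Cs84}
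Csisz\'ar, I. 1984.
Sanov property, generalized $I$-projection and a conditional limit theorem.
{\em The Annals of Probability}, {\bf 12}, 768--793.

\bibitem[Dudley(1969)]{Dudley}
Dudley, R.~M. 1969.
The speed of mean Glivenko-Cantelli convergence.
{\em The Annals of Mathematical Statistics}, {\bf 40}, 40--50.

\bibitem[Dvir(2012)]{Dvir}
Dvir, Z. 2012.
Incidence theorems and their applications.
arXiv:1208.5073.

\bibitem[Dymetman(2026)]{Dym}
Dymetman, M. 2026.
Exponential families from a single KL identity.
arXiv:2604.28036.

\bibitem[Feinberg(1995)]{Feinberg}
Feinberg, M. 1995.
The existence and uniqueness of steady states for a class of chemical reaction networks.
{\em Archive for Rational Mechanics and Analysis}, {\bf 132}, 311--370.

\bibitem[Fournier \& Guillin(2015)]{FG}
Fournier, N., \& Guillin, A. 2015.
On the rate of convergence in Wasserstein distance of the empirical measure.
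{\em Probability Theory and Related Fields}, {\bf 162}, 707--738.

\bibitem[Horn \& Jackson(1972)]{HJ}
Horn, F., \& Jackson, R. 1972.
General mass action kinetics.
{\em Archive for Rational Mechanics and Analysis}, {\bf 47}, 81--116.

\bibitem[King-Roskamp et~al.(2026)]{KR}
King-Roskamp, M., Rioux, G., Choksi, R., \& Hoheisel, T. 2026.
On the computational and statistical efficiency of the empirical maximum entropy on the mean method.
arXiv:2608.27705.

\bibitem[Mandal et~al.(2026)]{Mandal}
Mandal, H., Gupta, D., Gupta, R., Iyer, S.~R., Bandyopadhyay, A., Bassamboo, A., Gupta, V., \& Juneja, S. 2026.
Generating DDPM-based samples from tilted distributions.
arXiv:2604.03015.

\bibitem[Pachter \& Sturmfels(2005)]{PS}
Pachter, L., \& Sturmfels, B. (eds). 2005.
{\em Algebraic Statistics for Computational Biology}.
Cambridge University Press.

\bibitem[Rogers(1994)]{Rogers}
Rogers, L.~C.~G. 1994.
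Equivalent martingale measures and no-arbitrage.
{\em Stochastics and Stochastics Reports}, {\bf 51}, 41--49.

\bibitem[Sprungk(2020)]{Sprungk}
Sprungk, B. 2020.
On the local Lipschitz stability of Bayesian inverse problems.
{\em Inverse Problems}, {\bf 36}, 055015.

\bibitem[Tanaka \& Toda(2013)]{TT}
Tanaka, K., \& Toda, A.~A. 2013.
Discretizing distributions with exact moments: error estimate and convergence analysis.
arXiv:1308.3753.

\bibitem[Villani(2008)]{Villani}
Villani, C. 2008.
{\em Optimal Transport: Old and New}. Springer.

\end{thebibliography}

\end{document}
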